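\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ov}{\overline}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{A generic chain rule for the KL exponent, with applications to
$\ell_{2,0}$-norm, DC and spectral regularized low-rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
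\maketitle

\begin{abstract}
We study the Kurdyka-{\L}ojasiewicz (KL) exponent of $h(x)+g(\Phi(x)-b)$, where $h$ and $g$ are lower semicontinuous, $\Phi$ is continuously differentiable, and all three are definable in an o-minimal structure. For almost every $b$, each critical point has a unique multiplier $y$, and the composite function has a rational exponent $\alpha\ge1/2$ there if and only if the two uncoupled functions $h+\langle y,\Phi\rangle$ and $g-\langle y,\cdot\rangle$ both do. No convexity, polyhedrality or rank condition is assumed. In low-rank recovery this rule eliminates the sampling operator. For every operator and almost every observation vector, we determine at which critical points the balanced $\ell_{2,0}$-norm regularized factorization has exponent $1/2$, and show that its exponent is exactly $3/4$ at all others. The same holds for its DC surrogates at critical points whose nonzero columns lie where the penalty is flat. In the same setting, least squares with a SCAD, MCP, Schatten-$q$, logarithmic or rank penalty on the singular values has exponent $1/2$ everywhere.
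\end{abstract}

\section{Introduction}\label{sec1}

Let $\A\colon\R^{m\times n}\to\R^p$ with $m\le n$ be a linear sampling operator, and let $b\in\R^p$ collect noisy measurements of a low-rank matrix. One family of estimators penalizes the vector $\sigma(X)$ of singular values:
\begin{equation}\label{spec}
 \min_{X\in\R^{m\times n}}\Big\{\frac{\nu}{2}\|\A(X)-b\|^2+\vartheta(\sigma(X))\Big\}.
\end{equation}
Another works with factors $U\in\R^{m\times\kappa}$ and $V\in\R^{n\times\kappa}$ and penalizes their columns. With $\nu,\mu,\rho>0$ and
\[
 F(U,V):=\frac{\nu}{2}\|\A(UV^\T)-b\|^2+\frac{\mu}{4}\|U^\T U-V^\T V\|_F^2,
\]
Bi, Tao and Pan \cite{BTP19} proposed to minimize one of the functions
\begin{align}
 \Psi(U,V)&:=F(U,V)+\frac12\big(\|U\|_{2,0}+\|V\|_{2,0}\big),\label{Psi}\\
 \Theta_\rho(U,V)&:=F(U,V)+\frac12\sum_{j=1}^{\kappa}\big[\theta(\rho\|U_j\|)+\theta(\rho\|V_j\|)\big].\label{Theta}
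\end{align}
Here $\|U\|_{2,0}$ counts the nonzero columns of $U$, and $\theta$ is concave, so that the penalty in \eqref{Theta} is a difference of convex (DC) functions.

\medskip

The local speed of descent methods on such problems is governed by the Kurdyka-{\L}ojasiewicz (KL) exponent, and exponent $1/2$ gives linear convergence \cite{ABS13,BST14,LP18}. In \cite{BTP19}, exponent $1/2$ is proved for $\Psi$ and $\Theta_\rho$ at global minimizers, for noiseless data and under a restricted condition number assumption on $\A$. That paper also exhibits a critical point where exponent $1/2$ fails, asks about other critical points, and leaves the noisy case open. Related factorized models are studied in \cite{CSZ26,ERA26,JO26}. For the rank-constrained case of \eqref{spec}, Yu, Li and Pong \cite{YLP22} give an exponent that is valid for all data but tends to $1$ as the dimensions grow.

\medskip

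The common difficulty is the composition. All of these objectives have the form
\begin{equation}\label{Fb}
 F_b(x):=h(x)+g(\Phi(x)-b),
\end{equation}
and the available chain rules for the exponent need special structure. The inner map must be a submersion \cite{LP18} or have constant rank \cite{JO26}. Or it must be linear, with a regularizer that is built from polyhedral pieces \cite{LT93,LP18}, or is convex and satisfies a regularity condition such as strict complementarity \cite{ZS17,DL18}. The factorized models above need not meet any of these requirements, and neither does \eqref{spec} with a nonconvex penalty.

\medskip

Genericity theorems offer a different route. If one shifts $b$ \emph{and} adds a generic linear function of $x$, then a semialgebraic problem has finitely many critical points, all well behaved; see Drusvyatskiy, Ioffe and Lewis \cite{DIL16} and the earlier work \cite{SR79}. Noise in the data does not produce such a linear term. It leaves the symmetries of a factorization intact, so the critical points remain nonisolated. With only $b$ perturbed, Sard's theorem handles the global minimizers that fit the data exactly \cite[Proposition 3.4]{JO26}, but not critical points with a nonzero residual.

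\medskip

Our main result is a chain rule in which only $b$ is generic. Let $h$ and $g$ be lower semicontinuous, let $\Phi$ be $C^1$, and let all three be definable in an o-minimal structure, for instance semialgebraic. Theorem \ref{main} shows that for almost every $b$, each critical point $\ov x$ of $F_b$ has a unique multiplier $\ov y$, and that for rational $\alpha\in[1/2,1)$,
\[
 F_b\text{ has exponent }\alpha\text{ at }\ov x
 \iff
 \begin{cases}
 h+\langle\ov y,\Phi\rangle\text{ has exponent }\alpha\text{ at }\ov x,\\
 g-\langle\ov y,\cdot\rangle\text{ has exponent }\alpha\text{ at }\Phi(\ov x)-b.
 \end{cases}
\]
For least squares, the loss may therefore be replaced by its linearization. The operator $\A$ then survives only through one fixed matrix $\A^*\ov y$. For every $\A$, every $\kappa$ and almost every $b$, we deduce the following.
\begin{itemize}
\item The function $\Psi$ has exponent $3/4$ everywhere, and a rank condition decides exactly where it has exponent $1/2$. It has exponent $1/2$ at all global minimizers, and at all local minimizers where the gradient of the loss is nonzero (Theorem \ref{thmPsi}). The classification extends to the critical points of $\Theta_\rho$ whose nonzero columns lie in the flat part of the penalty (Proposition \ref{propTheta}).
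\item The objective of \eqref{spec} has exponent $1/2$ everywhere for the rank, the rank constraint, and the SCAD, MCP, capped, Schatten-$q$ and logarithmic penalties. Least squares may be replaced by an $\ell_1$, Huber or square-root loss, or by a constraint on the residual (Theorem \ref{thmSpec}).
\item For a definable model that is a sum of separately penalized components, such as a CP tensor decomposition, the exponent is determined by one component at a time. For polynomial components this gives an exponent independent of their number and of $p$ (Theorem \ref{thmAdd}).
\end{itemize}
These statements are local, and we do not estimate their constants. Noiseless data can lie in the exceptional set, so they complement the theorems of \cite{BTP19} and do not contain them.

\medskip

The key step is an error bound for multipliers (Proposition \ref{EB}). It is a real, nonsmooth relative of Teissier's idealistic Bertini theorem \cite{Tei73}, and its proof borrows the differentiation of a family of curves from Loi's construction of Verdier stratifications \cite{Loi98}. The idea of verifying a condition on the regularizer alone comes from the convex theory \cite{LT93,ZS17,DL18}.

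\section{Notation and preliminaries}\label{sec2}

We write $[t]_+=\max(t,0)$. The $j$-th column of $U$ is $U_j$, and $G^\dagger$ is the pseudoinverse of $G$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and matrix spaces carry the Frobenius norm $\|\cdot\|_F$. The notation $a\lesssim a'$ means $a\le Ca'$ with $C$ independent of the points under consideration. Balls are open and nonempty. A sequence $x^l\to\ov x$ converges \emph{$f$-attentively} if also $f(x^l)\to f(\ov x)$.

\subsection{Generalized subdifferentials}

For a proper lower semicontinuous (lsc) function $f$, let $\widehat\partial f$, $\partial f$ and $\partial^\infty f$ be its regular, limiting and horizon subdifferentials \cite[Definition 8.3]{RW98}. A point $\ov x$ is \emph{critical} if $0\in\partial f(\ov x)$. We use the following rules from \cite{RW98}.
\begin{itemize}
\item[(S1)] Adding a $C^1$ function shifts $\widehat\partial f$ and $\partial f$ by its gradient. For a separable sum, $\widehat\partial f$ and $\partial f$ are the products of the subdifferentials of the summands, and $\partial^\infty f$ is contained in the corresponding product (Exercise 8.8, Proposition 10.5).
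\item[(S2)] Let $x^l\to\ov x$ $f$-attentively and $v^l\in\partial f(x^l)$. Limits of $v^l$ lie in $\partial f(\ov x)$, and limits of $\lambda_lv^l$ with $\lambda_l\downarrow0$ lie in $\partial^\infty f(\ov x)$ (Proposition 8.7).
\item[(S3)] For \eqref{Fb} and $z=\Phi(x)-b$, one has $\widehat\partial F_b(x)\supseteq\widehat\partial h(x)+\Phi'(x)^\T\widehat\partial g(z)$. If $y=0$ is the only $y\in\partial^\infty g(z)$ with $-\Phi'(x)^\T y\in\partial^\infty h(x)$, then $\partial F_b(x)\subseteq\partial h(x)+\Phi'(x)^\T\partial g(z)$ (Theorem 10.6, applied to $x\mapsto(x,\Phi(x)-b)$).
\end{itemize}

\subsection{Kurdyka-{\L}ojasiewicz property}

\begin{definition}
Let $\alpha\in(0,1)$. A proper lsc function $f$ has \emph{(KL) exponent $\alpha$} at $\ov x\in{\rm dom}f$ if there are $\varepsilon,C>0$ such that
\[
 [f(x)-f(\ov x)]_+^{\alpha}\le C\|v\|
 \quad\text{whenever }\|x-\ov x\|<\varepsilon,\ |f(x)-f(\ov x)|<\varepsilon,\ v\in\partial f(x).
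\]
It has \emph{exponent $1/2$ under all tilts} if $f+\langle y,\cdot\rangle$ has exponent $1/2$ at every point of its domain, for every $y$.
\end{definition}

Exponent $\alpha$ implies every larger exponent, and all exponents hold at noncritical points. By passing to limits, it suffices to test regular subgradients. Thus exponent $\alpha$ fails at $\ov x$ exactly when there is a \emph{violating sequence}: $x^l\to\ov x$ $f$-attentively, $f(x^l)>f(\ov x)$, $v^l\in\widehat\partial f(x^l)$ and $\|v^l\|=o([f(x^l)-f(\ov x)]^\alpha)$. In particular, $v^l\to0$.

The next two lemmas are elementary, and versions of them appear in \cite{LP18}. We call $f$ \emph{piecewise quadratic} if ${\rm dom}f$ is a finite union of relatively open polyhedra, on each of which $f$ is a polynomial of degree at most two.

\begin{lemma}\label{sep}
Let $f(x)=\sum_jf_j(x_j)$ with each $f_j$ proper and lsc. If each $f_j$ has exponent $\alpha$ at $\ov x_j$, then $f$ has exponent $\alpha$ at $\ov x$. The converse holds if $\ov x$ is critical.
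\end{lemma}
\begin{proof}
If $x^l\to\ov x$ $f$-attentively, lower semicontinuity gives $f_j(x_j^l)\to f_j(\ov x_j)$ for each $j$. For $v^l\in\partial f(x^l)$, (S1) then gives $[f(x^l)-f(\ov x)]_+\lesssim\sum_j\|v_j^l\|^{1/\alpha}\lesssim\|v^l\|^{1/\alpha}$. For the converse, vary $x_j$ alone and use $0\in\partial f_i(\ov x_i)$ for $i\ne j$.
\end{proof}

\begin{lemma}\label{elem}
The following functions have exponent $1/2$ under all tilts:
\begin{itemize}
\item[(i)] every proper lsc piecewise quadratic function;
\item[(ii)] $t\mapsto\theta(|t|)$, where $\theta$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and $|\theta''|$ is bounded away from zero on bounded subsets of $(0,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Tilting preserves the class. A violating sequence may be taken inside one piece. Let $q$ be the polynomial of that piece, viewed on the affine hull of the piece, and let $H$ be its Hessian there. Then $q(\ov x)=f(\ov x)$ and $\|\nabla q(x^l)\|\le\|v^l\|\to0$, so $\nabla q(\ov x)=0$. Hence $q(x^l)-q(\ov x)=\frac12\langle H^\dagger\nabla q(x^l),\nabla q(x^l)\rangle\lesssim\|v^l\|^2$, a contradiction.

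(ii) By symmetry, take a violating sequence $t_l\to\ov t$ for $f(t)=\theta(|t|)+yt$ with $t_l>0$, lying on one side of $\ov t$. The derivative $f'$ is monotone on $(0,\infty)$ and $f'(t_l)\to0$, so its one-sided limit at $\ov t$ is zero. Therefore $|t_l-\ov t|\lesssim|f'(t_l)|$ and $f(t_l)-f(\ov t)\le|t_l-\ov t|\,|f'(t_l)|\lesssim f'(t_l)^2$, a contradiction.
\end{proof}

\subsection{Definable sets and functions}

Fix an o-minimal structure on the real field. Examples are the semialgebraic sets, and the structure generated by the exponential function, which contains $\log t$ and all real powers. Facts (D1)--(D4) are standard \cite{vdD98,vdDM96}, and (D5) is the projection formula of \cite[Proposition 4 and Corollary 9]{BDLS07}.
\begin{itemize}
\item[(D1)] Sets described by first-order formulas in definable data are definable. This covers graphs of subdifferentials and the property of having a given rational exponent. A definable family of nonempty sets has a definable selection.
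\item[(D2)] A definable set with empty interior is Lebesgue null. A definable map on a ball is $C^2$ on some smaller ball. If a definable map is defined at $(b,t)$ for all $b$ in a ball and all $t\in(0,\delta_b)$, then it is defined and $C^1$ on $B\times(0,\delta)$ for some smaller ball $B$ and some $\delta>0$.
\item[(D3)] A definable subset of $\R$ is a finite union of points and intervals. A definable function on $(0,\delta)$ is monotone near $0$, so it has a limit in $[-\infty,\infty]$. Consequently, a bounded definable curve has finite length near $0$.
\item[(D4)] The critical values of a definable $C^1$ map from a definable $C^1$ manifold into $\R^p$ form a definable set with empty interior.
\item[(D5)] The domain of a definable proper lsc function $f$ is a finite disjoint union of definable $C^1$ manifolds, called strata, with the following property. On each stratum $\mathcal M$ the function $f$ is $C^1$, and for $x\in\mathcal M$ and $d\in T_x\mathcal M$,
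\[
 \langle v,d\rangle=(f|_{\mathcal M})'(x)d\quad\forall v\in\partial f(x),
 \qquad\langle v,d\rangle=0\quad\forall v\in\partial^\infty f(x).
\]
\end{itemize}

The following lemma, which is in the spirit of \cite{Loi98}, says that limits can be differentiated at generic parameter values.

\begin{lemma}\label{difflim}
Let $B\subseteq\R^p$ be a ball, and let $f\colon B\times(0,\delta)\to\R$ and $f_0\colon B\to\R$ be definable and $C^1$. Suppose that $f(b,t)\to f_0(b)$ as $t\downarrow0$ for every $b\in B$. Then $\nabla_bf(b,t)\to\nabla f_0(b)$ for almost every $b\in B$.
\end{lemma}
\begin{proof}
We may assume $f_0=0$. By (D3), each $\partial f(b,t)/\partial b_i$ has a limit in $[-\infty,\infty]$. If the claim fails, then by (D2) one of these limits has a constant nonzero sign on a ball, say a positive one. Choose definable $\eta(b),\tau(b)>0$ with $\partial f(b,t)/\partial b_i>\eta(b)$ for $t<\tau(b)$. On a smaller ball $\eta$ and $\tau$ are continuous, so after shrinking again we may take them constant. For $b$ in that ball and a small fixed $s>0$, we get $f(b+se_i,t)-f(b,t)\ge\eta s$ for all $t<\tau$. This is impossible, since the left side tends to $0$.
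\end{proof}

\section{The generic chain rule}\label{sec3}

Throughout this section, $h\colon\R^N\to(-\infty,+\infty]$ and $g\colon\R^p\to(-\infty,+\infty]$ are proper, lsc and definable, $\Phi\colon\R^N\to\R^p$ is $C^1$ and definable, and $F_b$ is given by \eqref{Fb}. For $y\in\R^p$ put
\[
 h_y:=h+\langle y,\Phi\rangle,\qquad g_y:=g-\langle y,\cdot\rangle .
\]
Then
\begin{equation}\label{split}
 h_y(x)+g_y(z)=F_b(x)+\langle y,b\rangle\qquad\text{whenever }z=\Phi(x)-b.
\end{equation}
We call $y$ a \emph{multiplier} of $F_b$ at $x$ if $0\in\partial h_y(x)$ and $0\in\partial g_y(\Phi(x)-b)$. Equivalently, $y\in\partial g(\Phi(x)-b)$ and $-\Phi'(x)^\T y\in\partial h(x)$.

\subsection{An error bound for multipliers}

Fix strata for $h$ and $g$ as in (D5). Let $\N_0$ be the union, over all strata $\mathcal M$ of $h$ and $\mathcal M'$ of $g$, of the sets of critical values of $(x,z)\mapsto\Phi(x)-z$ on $\mathcal M\times\mathcal M'$. By (D4), $\N_0$ is definable and null.

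\begin{lemma}\label{CQ}
Let $b\notin\N_0$, $x\in{\rm dom}F_b$ and $z=\Phi(x)-b$.
\begin{itemize}
\item[(i)] If $y\in\partial^\infty g(z)$ and $-\Phi'(x)^\T y\in\partial^\infty h(x)$, then $y=0$.
\item[(ii)] $\partial F_b(x)\subseteq\partial h(x)+\Phi'(x)^\T\partial g(z)$.
\item[(iii)] If $x$ is critical, then $F_b$ has exactly one multiplier at $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x\in\mathcal M$ and $z\in\mathcal M'$. Since $b\notin\N_0$, we have $\Phi'(x)T_x\mathcal M+T_z\mathcal M'=\R^p$. By (D5), a vector $y$ as in (i) is orthogonal to both summands, and so is the difference of two multipliers. This proves (i) and the uniqueness in (iii). Part (ii) follows from (S3), and it gives the existence in (iii).
\end{proof}

We also need a differentiation formula. Suppose that $x$ and $b$ are $C^1$ functions of some parameters, and that $x$ and $z=\Phi(x)-b$ each stay in one stratum. Let $w\in\partial h(x)$, $y\in\partial g(z)$ and $v=w+\Phi'(x)^\T y$. By (D5), the value $E=F_b(x)$ is a $C^1$ function of the parameters, and
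\begin{equation}\label{dE}
 dE=\langle w,dx\rangle+\langle y,dz\rangle=\langle v,dx\rangle-\langle y,db\rangle .
\end{equation}

\begin{proposition}\label{EB}
There is a definable null set $\N_1\supseteq\N_0$ with the following property. Let $b\notin\N_1$, and let $\ov x$ be a critical point of $F_b$ with multiplier $\ov y$. Then there are $\varepsilon,C>0$ such that
\begin{equation}\label{eb}
 \|y-\ov y\|\le C\,\|w+\Phi'(x)^\T y\|
\end{equation}
whenever $\|x-\ov x\|<\varepsilon$, $|F_b(x)-F_b(\ov x)|<\varepsilon$, $w\in\partial h(x)$ and $y\in\partial g(\Phi(x)-b)$.
\end{proposition}
\begin{proof}
The set of $b\notin\N_0$ for which the conclusion fails at some critical point is definable. By (D2) it suffices to show that it contains no ball. Suppose that it contains a ball $B$. For $b\in B$, select such a critical point $\ov x(b)$ definably, let $\ov y(b)$ be its multiplier, and put $c(b):=F_b(\ov x(b))$.

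\medskip\noindent
{\bf Step 1: the offending multipliers converge.} Fix $b\in B$. There are $x^l\to\ov x$, converging $F_b$-attentively, and $w^l\in\partial h(x^l)$, $y^l\in\partial g(\Phi(x^l)-b)$ such that
\[
 t_l:=\|y^l-\ov y\|>0,\qquad v^l:=w^l+\Phi'(x^l)^\T y^l=o(t_l).
\]
By lower semicontinuity, the convergence is attentive for $h$ and for $g$ separately. We claim that $t_l\to0$. If a subsequence of $t_l$ has a finite positive limit, then $v^l\to0$ along it. By (S2), a cluster point of $y^l$ is then a multiplier different from $\ov y$, contrary to Lemma \ref{CQ}(iii). If a subsequence tends to infinity, then by (S2) a cluster point of $y^l/t_l$ is a unit vector that violates Lemma \ref{CQ}(i). The claim follows.

\medskip\noindent
{\bf Step 2: a family of curves.} For $t>0$ let $e(b,t)\in[0,\infty]$ be the infimum of
\begin{equation}\label{etot}
 \|x-\ov x(b)\|+|F_b(x)-c(b)|+t^{-1}\|w+\Phi'(x)^\T y\|
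\end{equation}
over all $x$, $w\in\partial h(x)$ and $y\in\partial g(\Phi(x)-b)$ with $\|y-\ov y(b)\|=t$. Step 1 gives $e(b,t_l)\to0$. By (D3), $e(b,t)$ is finite for small $t$ and tends to $0$ as $t\downarrow0$. Select $x(b,t)$, $w(b,t)$, $y(b,t)$ definably so that \eqref{etot} is at most $e(b,t)+t$. Put $v:=w+\Phi'(x)^\T y$ and $E(b,t):=F_b(x(b,t))$. For every $b\in B$, as $t\downarrow0$,
\begin{equation}\label{curve}
 x(b,t)\to\ov x(b),\qquad E(b,t)\to c(b),\qquad v(b,t)=o(t),\qquad\|y(b,t)-\ov y(b)\|=t .
\end{equation}
By (D2) we may shrink $B$ and choose $\delta>0$ so that $\ov x$ and $c$ are $C^1$ on $B$, and $x$ is $C^1$ on $B\times(0,\delta)$. Applying (D2) to the indices of the strata as well, we may assume that $x$ and $\Phi(x)-b$ each stay in one stratum. Then \eqref{dE} gives
\begin{equation}\label{partials}
 \partial_tE=\langle v,\partial_tx\rangle,\qquad \nabla_bE=(\partial_bx)^\T v-y .
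\end{equation}

\medskip\noindent
{\bf Step 3: comparison of the two derivatives.} The curve $x(b,\cdot)$ has finite length near $0$. Integrating the first identity in \eqref{partials} therefore gives, for every $b\in B$,
\[
 |E(b,t)-c(b)|\le\sup_{0<s\le t}\|v(b,s)\|\int_0^t\|\partial_sx(b,s)\|\,ds=o(t).
\]
Apply Lemma \ref{difflim} to $(E-c)/t$ and to the coordinates of $x$. We obtain a point $b\in B$ at which $\nabla_bE(b,t)=\nabla c(b)+o(t)$ and $\partial_bx(b,t)$ stays bounded as $t\downarrow0$. At this point the second identity in \eqref{partials} reads
\[
 y(b,t)=-\nabla c(b)+o(t).
\]
Letting $t\downarrow0$ gives $\ov y(b)=-\nabla c(b)$. Hence $y(b,t)-\ov y(b)=o(t)$, which contradicts the last relation in \eqref{curve}.
\end{proof}

\subsection{Transfer of the exponent}

\begin{theorem}\label{main}
There is a Lebesgue null set $\N\subseteq\R^p$ such that, for every $b\notin\N$, every critical point $\ov x$ of $F_b$ has a unique multiplier $\ov y$, and the following hold with $\ov z=\Phi(\ov x)-b$.
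\begin{itemize}
\item[(a)] Let $\alpha\in(0,1)$. If $h_{\ov y}$ has exponent $\alpha$ at $\ov x$ and $g_{\ov y}$ has exponent $\alpha$ at $\ov z$, then $F_b$ has exponent $\alpha$ at $\ov x$.
\item[(b)] Let $\alpha\in[1/2,1)$ be rational. If $F_b$ has exponent $\alpha$ at $\ov x$, then $h_{\ov y}$ has exponent $\alpha$ at $\ov x$ and $g_{\ov y}$ has exponent $\alpha$ at $\ov z$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $b\notin\N_1$, so that the multiplier is unique, and put $L(x,z):=h_{\ov y}(x)+g_{\ov y}(z)$. The point $(\ov x,\ov z)$ is critical for $L$. By Lemma \ref{sep}, $L$ has exponent $\alpha$ there if and only if both summands do.

\medskip\noindent
{\bf Proof of (a).} Let $(x,F_b(x))$ be close to $(\ov x,F_b(\ov x))$, let $z=\Phi(x)-b$, and let $v\in\partial F_b(x)$. By Lemma \ref{CQ}(ii), $v=w+\Phi'(x)^\T y$ with $w\in\partial h(x)$ and $y\in\partial g(z)$. By (S1),
\[
 \big(v-\Phi'(x)^\T(y-\ov y),\ y-\ov y\big)\in\partial L(x,z),
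\]
and by \eqref{eb} this subgradient has norm $\lesssim\|v\|$. By \eqref{split}, $L(x,z)-L(\ov x,\ov z)=F_b(x)-F_b(\ov x)$. The KL inequality for $L$ thus gives the one for $F_b$.

\medskip\noindent
{\bf Proof of (b).} Let $\N_\alpha$ be the set of $b\notin\N_1$ for which there is a critical point where $F_b$ has exponent $\alpha$ but the corresponding $L$ does not. This set is definable. We show that it contains no ball. The theorem then holds with $\N$ the union of $\N_1$ and the countably many sets $\N_\alpha$.

Suppose that $\N_\alpha$ contains a ball $B$. Select such a critical point $\ov x(b)$ definably, together with constants $\varepsilon(b)$, $C(b)$ that are valid both in \eqref{eb} and in the KL inequality for $F_b$. Let $\ov y(b)$ be the multiplier and $c(b):=F_b(\ov x(b))$. After shrinking $B$ we may assume the following:
\begin{itemize}
\item $\varepsilon$ and $C$ are constant on $B$;
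\item $\ov x$ and $c$ are $C^2$, and $\nabla^2c$ has constant rank;
\item $\ov x(b)$ and $\Phi(\ov x(b))-b$ each stay in one stratum.
\end{itemize}
Formula \eqref{dE} with $v=0$ gives $\nabla c=-\ov y$ on $B$.

Fix $b\in B$ and set $D(b'):=c(b')-c(b)-\langle\nabla c(b),b'-b\rangle$. Apply the constant rank theorem to $\nabla c$. Near $b$, the set $S=\{b':\nabla c(b')=\nabla c(b)\}$ is a connected $C^1$ manifold, and ${\rm dist}(b',S)\lesssim\|\nabla c(b')-\nabla c(b)\|$. The gradient of $D$ vanishes on $S$ and $D(b)=0$, so $D$ vanishes on $S$ near $b$. Taylor's formula gives
\begin{equation}\label{breg}
 |D(b')|\lesssim\|\ov y(b')-\ov y(b)\|^2\qquad\text{for $b'$ near $b$.}
\end{equation}

Write $\ov x,\ov y,\ov z,L$ for the objects attached to this $b$. Let $(x,z,L(x,z))$ be close to $(\ov x,\ov z,L(\ov x,\ov z))$, and let $u=(u_1,u_2)\in\widehat\partial L(x,z)$ with $\|u\|\le1$. We regard $(x,z)$ as a feasible pair for the nearby data $b':=\Phi(x)-z$. By (S1) and (S3),
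\[
 w:=u_1-\Phi'(x)^\T\ov y\in\widehat\partial h(x),\qquad y:=\ov y+u_2\in\widehat\partial g(z),\qquad
 v:=w+\Phi'(x)^\T y\in\widehat\partial F_{b'}(x).
\]
Here $v=u_1+\Phi'(x)^\T u_2$, so $\|v\|\lesssim\|u\|$. By \eqref{split} and $\nabla c(b)=-\ov y$,
\begin{equation}\label{Ldiff}
 L(x,z)-L(\ov x,\ov z)=F_{b'}(x)-c(b')+D(b').
\end{equation}
In particular, $(x,F_{b'}(x))$ is close to $(\ov x(b'),c(b'))$, so both inequalities for the data $b'$ apply. The KL inequality gives $[F_{b'}(x)-c(b')]_+\lesssim\|u\|^{1/\alpha}$. The bound \eqref{eb} gives
\[
 \|\ov y(b')-\ov y\|\le\|\ov y(b')-y\|+\|u_2\|\lesssim\|u\|,
\]
and hence $|D(b')|\lesssim\|u\|^2$ by \eqref{breg}. Since $1/\alpha\le2$, equation \eqref{Ldiff} now yields $[L(x,z)-L(\ov x,\ov z)]_+\lesssim\|u\|^{1/\alpha}$. For $\|u\|>1$ this is trivial. Thus $L$ has exponent $\alpha$ at $(\ov x,\ov z)$, contrary to the choice of $\ov x(b)$.
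\end{proof}

The following one-dimensional examples show that the restrictions on $b$ and $\alpha$ are needed.

\begin{example}
Take $g(z)=z^2/2$, $b=0$ and $\ov x=0$. If $h=0$ and $\Phi(x)=x^2$, then $F_0=x^4/2$ does not have exponent $1/2$, although $h_{\ov y}=0$ and $g_{\ov y}=g$ do. If $h(x)=x^4$ and $\Phi(x)=x$, then $F_0$ has exponent $1/2$, although $h_{\ov y}=x^4$ does not. So both (a) and (b) can fail for special data.

Next take $h(x)=x^2/2$, $\Phi(x)=x$, and let $g$ be the indicator function of $\{0\}$. For every $b$, the function $F_b$ is finite at one point only and has every exponent, while $h_{\ov y}$ has none below $1/2$. So (b) does not extend to $\alpha<1/2$.
\end{example}

\section{KL property of the regularized low-rank models}\label{sec4}

In this section $\A$ is an arbitrary linear operator. The exceptional null set depends on $\A$ and on the parameters of the model.

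\subsection{KL exponent of $\Psi$}

\begin{theorem}\label{thmPsi}
For almost every $b$, the following hold at every critical point $(\ov U,\ov V)$ of $\Psi$. Put $\ov X=\ov U\,\ov V^\T$, $s=\rank\ov X$, $k=\|\ov U\|_{2,0}$ and $G=\nu\A^*(\A(\ov X)-b)$.
\begin{itemize}
\item[(i)] $\Psi$ has exponent $3/4$ at $(\ov U,\ov V)$.
\item[(ii)] If $k=s$ or $\rank G+s=n$, then $\Psi$ has exponent $1/2$ there. Otherwise it has no exponent smaller than $3/4$.
\item[(iii)] $\Psi$ has exponent $1/2$ at every global minimizer, and at every local minimizer with $G\ne0$.
\end{itemize}
\end{theorem}
\begin{proof}
Criticality means that the columns of $\nabla F$ that correspond to nonzero columns of $\ov U$ or $\ov V$ vanish. If $\ov U_j\ne0$ and $\ov V_j=0$, this gives $\ov U\,\ov U^\T\ov U_j=0$, which is impossible. By symmetry, $\ov U$ and $\ov V$ have the same set $J$ of nonzero columns. This part of the argument holds for every $b$.

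Apply Theorem \ref{main} with $\Phi(U,V)=\A(UV^\T)$ and $g=\frac\nu2\|\cdot\|^2$, letting $h$ collect the remaining terms of $\Psi$. Then $\A^*\ov y=G$ and $g_{\ov y}$ is quadratic, so it suffices to find the exponents of $h_{\ov y}$. A nearby point with a nearby value of $h_{\ov y}$ has the same nonzero columns, and the other columns of a subgradient are unconstrained. We may therefore delete the columns outside $J$ and study
\[
 K(U,V):=\langle G,UV^\T\rangle+\frac\mu4\|B\|_F^2,\qquad B:=U^\T U-V^\T V\in\R^{k\times k}.
\]
The case $k=0$ is trivial. Otherwise, $\nabla K=(GV+\mu UB,\ G^\T U-\mu VB)$. As in \cite{BTP19}, the cross terms in its norm cancel because $B$ is symmetric. With $\Delta:=\|\nabla K(U,V)\|_F$,
\begin{equation}\label{orth}
 \Delta^2=\|GV\|_F^2+\|G^\T U\|_F^2+\mu^2\big(\|UB\|_F^2+\|VB\|_F^2\big).
\end{equation}
It follows that
\begin{equation}\label{bil}
 |\langle G,UV^\T\rangle|=|\langle G^\T U,G^\dagger GV\rangle|\lesssim\Delta^2 .
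\end{equation}
Let $\beta_i$ and $\zeta_i$ be the eigenvalues and orthonormal eigenvectors of $B$. Since $\beta_i=\|U\zeta_i\|^2-\|V\zeta_i\|^2$,
\begin{equation}\label{cubic}
 \|UB\|_F^2+\|VB\|_F^2=\sum_i\beta_i^2\big(\|U\zeta_i\|^2+\|V\zeta_i\|^2\big)\ge\sum_i|\beta_i|^3\ge k^{-1/2}\|B\|_F^3 .
\end{equation}
At the critical point we thus have $G\ov V=0$, $G^\T\ov U=0$, $\ov U^\T\ov U=\ov V^\T\ov V$ and $K=0$. In particular, $\ov U$ and $\ov V$ have the same kernel and both have rank $s$. Nearby, \eqref{orth}--\eqref{cubic} give $|K|\lesssim\Delta^2+\Delta^{4/3}$, which proves (i).

For (ii) we distinguish three cases. By \eqref{bil}, exponent $1/2$ follows once $\|B\|_F\lesssim\Delta$ near the critical point.

\medskip\noindent
{\bf Case 1: $k=s$.} Here $U$ has full column rank, so $\|B\|_F\lesssim\|UB\|_F\lesssim\Delta$.

\medskip\noindent
{\bf Case 2: $\rank G+s=n$.} Since $\rank G\le m-s$, we have $m=n$. Moreover, $\ker G^\T$ is the range of $\ov U$, and $\ker G$ is the range of $\ov V$. Let $P$ and $Q$ be orthonormal bases of these two spaces, and put
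\[
 U_0=P^\T U,\qquad V_0=Q^\T V,\qquad B_0=U_0^\T U_0-V_0^\T V_0 .
\]
By \eqref{orth}, $\|U-PU_0\|_F+\|V-QV_0\|_F\lesssim\Delta$. Hence $\|B-B_0\|_F\lesssim\Delta^2$ and $\|U_0B_0\|_F\le\|UB_0\|_F\lesssim\Delta$. It remains to prove $\|B_0\|_F\lesssim\Delta$, which is trivial if $s=0$.

Let $[R\ R_\perp]$ be an orthogonal matrix whose block $R\in\R^{k\times s}$ spans the row space of $U_0$. The matrix $U_0R$ has a bounded inverse, so $\|R^\T B_0\|_F\lesssim\Delta$. The matrix $V_0R$ also has a bounded inverse, because $(V_0R)^\T V_0R=(U_0R)^\T U_0R-R^\T B_0R$. From $R^\T B_0R_\perp=-(V_0R)^\T V_0R_\perp$ we get $\|V_0R_\perp\|_F\lesssim\Delta$. Finally, $R_\perp^\T B_0R_\perp=-(V_0R_\perp)^\T V_0R_\perp$ has norm $\lesssim\Delta^2$. All blocks of $B_0$ are thus $\lesssim\Delta$.

\medskip\noindent
{\bf Case 3: $s<k$ and $\rank G+s<n$.} Choose unit vectors $\zeta\in\ker\ov U$ and $q\in\ker G$ with $\ov V^\T q=0$. At the point $(\ov U,\ov V+tq\zeta^\T)$ we have $B=-t^2\zeta\zeta^\T$, $K=\mu t^4/4$ and $\Delta=\mu|t|^3$. So $K$ has no exponent below $3/4$. By Theorem \ref{main}(b), neither has $\Psi$.

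\medskip

For (iii), suppose that $s<k$. A balanced factorization of $\ov X$ with $s$ nonzero columns has a smaller value of $\Psi$, so the point is not a global minimizer. If also $G\ne0$, let $u,v$ be leading left and right singular vectors of $G$, and let $\zeta\in\ker\ov U$ be a unit vector. Along $(\ov U+tu\zeta^\T,\ov V-tv\zeta^\T)$, the product is $\ov X-t^2uv^\T$ and $B=0$. Hence $\Psi$ changes by $-\|G\|t^2+O(t^4)$, and the point is not a local minimizer.
\end{proof}

\begin{remark}
The experiments in \cite[Section 5.2]{BTP19} led to the suggestion that exponent $1/2$ holds at critical points with as many nonzero columns as the rank of the true matrix. For almost every $b$, Theorem \ref{thmPsi} proves this with the rank of $\ov X$ in place of the true rank. Noise does not remove the exponent $3/4$ altogether: when $m<n$, it occurs at every critical point with $k>s$.
\end{remark}

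\subsection{KL exponent of $\Theta_\rho$}

Let $\theta$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\theta(0)=0$ and $\theta=1$ on $[t_*,\infty)$. We call $(U,V)$ \emph{saturated} if all nonzero columns of $U$ and $V$ have norm larger than $t_*/\rho$.

\begin{proposition}\label{propTheta}
A saturated critical point of $\Theta_\rho$ is a critical point of $\Psi$, and the two functions have the same exponents there. Hence, for almost every $b$, parts (i) and (ii) of Theorem \ref{thmPsi} hold for $\Theta_\rho$ at all its saturated critical points.
\end{proposition}
\begin{proof}
The penalty on each nonzero column is locally constant, so the corresponding columns of $\nabla F$ vanish. The point is thus critical for $\Psi$, and both factors have the same set $J$ of nonzero columns. Let $\mathcal S$ be the subspace of pairs whose columns outside $J$ are zero. On $\mathcal S$, the columns of $\nabla F$ outside $J$ vanish. At nearby points of $\mathcal S$ we therefore have $\Theta_\rho=\Psi$, and $\nabla F$ is the regular subgradient of least norm for both functions.

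Nearby points outside $\mathcal S$ play no role for $\Psi$, whose value jumps there. Consider such a point for $\Theta_\rho$, say with $U_j\ne0$ and $j\notin J$. By concavity, the left derivative of $\theta$ is at least $1/(2t_*)$ at small positive arguments. The $j$-th column of $\nabla_UF$ is small, so $\Theta_\rho$ decreases in the direction $-U_j/\|U_j\|$ at a rate of at least $\rho/(8t_*)$. Every regular subgradient has at least this norm. A violating sequence thus eventually lies in $\mathcal S$.
\end{proof}

\begin{remark}
The penalty used in \cite[Section 5]{BTP19} is $C^1$ on $(0,\infty)$. It is linear on an initial interval and then strictly concave and quadratic up to $t_*$. For this penalty, every local minimizer of $\Theta_\rho$ in a given bounded set is saturated once $\rho$ is large. Indeed, the first two derivatives of $F$ are bounded on that set. When one column is shortened, the penalty contributes a slope of order $-\rho$ on the linear part and a curvature of order $-\rho^2$ on the quadratic part, and either one rules out local minimality.
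\end{remark}

\subsection{Spectral regularizers}

We first record the second-order accuracy of Rayleigh quotients.

\begin{lemma}\label{ray}
For each $G\in\R^{m\times n}$ there are a finite set $\Gamma\subset\R$ and a constant $C$ with the following property. If $u,v$ are unit vectors, $\eta\in\R$, and $\|Gv-\eta u\|\le\epsilon$, $\|G^\T u-\eta v\|\le\epsilon$, then some $\gamma\in\Gamma$ satisfies $|\gamma-\eta|\le\epsilon$ and $|u^\T Gv-\gamma|\le C\epsilon^2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the spectrum of $H=\left[\begin{smallmatrix}0&G\\G^\T&0\end{smallmatrix}\right]$. Let $a_\lambda$ be the squared norm of the projection of $(u,v)/\sqrt2$ onto the eigenspace of $\lambda\in\Gamma$. Then $\sum a_\lambda=1$, $\sum\lambda a_\lambda=u^\T Gv$ and $\sum(\lambda-\eta)^2a_\lambda\le\epsilon^2$. Take $\gamma\in\Gamma$ nearest to $\eta$. Then $|\gamma-\eta|\le\epsilon$, and $|\lambda-\gamma|\le2|\lambda-\eta|$ for all $\lambda\in\Gamma$. If $\delta>0$ is a lower bound for the gaps in $\Gamma$, then $|u^\T Gv-\gamma|\le\delta^{-1}\sum(\lambda-\gamma)^2a_\lambda\le4\epsilon^2/\delta$.
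\end{proof}

\begin{lemma}\label{lift}
Let $\vartheta\colon\R^m\to(-\infty,+\infty]$ be proper, lsc and invariant under signed permutations. If $\vartheta$ has exponent $1/2$ under all tilts, then so does $\vartheta\circ\sigma$.
\end{lemma}
\begin{proof}
Let $(X^l,W^l)$ be a violating sequence for $f=\vartheta\circ\sigma+\langle G,\cdot\rangle$ at $\ov X$, and put $\sigma^l=\sigma(X^l)$. By the subdifferential formula of Lewis and Sendov \cite[Theorem 7.1]{LS05}, there are orthogonal matrices $P^l,Q^l$ and $\xi^l\in\partial\vartheta(\sigma^l)$ such that
\[
 X^l=P^l\Diag(\sigma^l)(Q^l)^\T,\qquad W^l-G=P^l\Diag(\xi^l)(Q^l)^\T .
\]
For $i\le m$, Lemma \ref{ray} applies with $u=P_i^l$, $v=Q_i^l$, $\eta=-\xi_i^l$ and $\epsilon=\|W^l\|_F$. Along a subsequence, the resulting vector $\gamma\in\Gamma^m$ is constant. With $\vartheta_\gamma=\vartheta+\langle\gamma,\cdot\rangle$ we obtain
\[
 f(X^l)=\vartheta_\gamma(\sigma^l)+O(\|W^l\|_F^2),\qquad
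 \xi^l+\gamma\in\partial\vartheta_\gamma(\sigma^l),\qquad\|\xi^l+\gamma\|\lesssim\|W^l\|_F .
\]
Since $f(X^l)\to f(\ov X)$, we have $\vartheta(\sigma^l)\to\vartheta(\sigma(\ov X))$, and so $f(\ov X)=\vartheta_\gamma(\sigma(\ov X))$. The KL inequality for $\vartheta_\gamma$ now gives $f(X^l)-f(\ov X)\lesssim\|W^l\|_F^2$, a contradiction.
\end{proof}

\begin{theorem}\label{thmSpec}
Let $\vartheta$ and $g$ be proper, lsc and definable, and let both have exponent $1/2$ under all tilts. Let $\vartheta$ be invariant under signed permutations. Then, for almost every $b$, the function
\[
 X\mapsto\vartheta(\sigma(X))+g(\A(X)-b)
\]
has exponent $1/2$ at every point of its domain.
\end{theorem}
\begin{proof}
With $h=\vartheta\circ\sigma$ and $\Phi=\A$, the function $h_{\ov y}$ is the tilt of $h$ by $\A^*\ov y$. Apply Lemma \ref{lift} and Theorem \ref{main}(a).
\end{proof}

\begin{remark}\label{list}
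By Lemma \ref{elem}(i), admissible choices of $\vartheta\circ\sigma$ include the rank, the rank constraint, the truncated nuclear norm, and the SCAD, MCP and capped-$\ell_1$ penalties. By Lemmas \ref{sep} and \ref{elem}(ii), they also include $\lambda\sum_i\sigma_i^q$ with $0<q<1$ and $\lambda\sum_i\log(1+\sigma_i/\epsilon)$, for $\lambda,\epsilon>0$. Admissible losses $g$ include least squares, the $\ell_1$ and Huber losses, and the indicator function of $\{0\}$. Lemma \ref{lift} with $m=1$ adds the Euclidean norm and the indicator function of a Euclidean ball centered at the origin.
\end{remark}

\subsection{Sums of components}

When the model is a sum of components, the linearization separates them.

\begin{theorem}\label{thmAdd}
Let
\[
 F_b(x_1,\dots,x_\kappa)=\sum_{j=1}^\kappa h_j(x_j)+g\Big(\sum_{j=1}^\kappa\Phi_j(x_j)-b\Big),
\]
where $h_j$ and $g$ are proper, lsc and definable, $\Phi_j$ is $C^1$ and definable, and $g$ has exponent $1/2$ under all tilts. For almost every $b$, the following hold.
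\begin{itemize}
\item[(i)] Let $\ov x$ be a critical point with multiplier $\ov y$, and let $\alpha\in[1/2,1)$ be rational. Then $F_b$ has exponent $\alpha$ at $\ov x$ if and only if each $h_j+\langle\ov y,\Phi_j\rangle$ has exponent $\alpha$ at $\ov x_j$.
\item[(ii)] If all $h_j$ and $\Phi_j$ are polynomials of degree at most $d\ge2$ in $N_0$ variables, then $F_b$ has exponent $1-\frac{1}{d(3d-3)^{N_0-1}}$ at every point of its domain, whatever $\kappa$ and $p$ are.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) combines Theorem \ref{main} and Lemma \ref{sep}. For (ii), each $h_j+\langle\ov y,\Phi_j\rangle$ is a polynomial of degree at most $d$ in $N_0$ variables. By D'Acunto and Kurdyka \cite[Theorem 4.2]{DK05}, every such polynomial has the stated exponent at every point.
\end{proof}

Part (ii) covers, for example, ridge-penalized CP decomposition from arbitrary linear measurements. For matrices, the one-component problem can be solved explicitly. This treats column penalties outside their flat region, when the balanced term is absent.

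\begin{corollary}\label{corCol}
Let $g$ be as in Theorem \ref{thmAdd}, and let
\[
 \Lambda(U,V):=g(\A(UV^\T)-b)+\sum_{j=1}^\kappa\big[\theta(\|U_j\|)+\theta(\|V_j\|)\big].
\]
For almost every $b$, the function $\Lambda$ has exponent $1/2$
\begin{itemize}
\item[(i)] at every point of its domain, if $\theta(t)=\lambda t^q$ with $\lambda>0$ and $0<q\le1$;
\item[(ii)] at every critical point where $U$ and $V$ have the same zero columns, if $\theta$ is continuous and piecewise quadratic with $\theta'(0+)>0$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem \ref{thmAdd}(i), it suffices to consider $f(u,v)=u^\T Gv+\theta(\|u\|)+\theta(\|v\|)$ at a critical point $(\ov u,\ov v)$. In case (i), $\theta'>0$, so $\ov u$ and $\ov v$ are both zero or both nonzero. In case (ii) this is assumed. If both are zero, the regular subgradients at all other nearby points are bounded away from zero, and there is no violating sequence.

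Suppose that both are nonzero, and consider the terms $(u,v,w)$ of a violating sequence. Write $u=s\hat u$ and $v=t\hat v$ with unit vectors $\hat u,\hat v$ and $s,t>0$. Then
\[
 w=(tG\hat v+\xi_1\hat u,\ sG^\T\hat u+\xi_2\hat v),\qquad\xi_1\in\widehat\partial\theta(s),\quad\xi_2\in\widehat\partial\theta(t).
\]
Both $-\xi_1/t$ and $-\xi_2/s$ equal $\hat u^\T G\hat v+O(\|w\|)$, so Lemma \ref{ray} applies with $\eta=-\xi_1/t$ and $\epsilon\lesssim\|w\|$. Along a subsequence $\gamma$ is constant. Put $\omega(s,t)=\theta(s)+\theta(t)+\gamma st$. Then $f(u,v)=\omega(s,t)+O(\|w\|^2)$, and $(\xi_1+\gamma t,\xi_2+\gamma s)\in\widehat\partial\omega(s,t)$ has norm $\lesssim\|w\|$. As in Lemma \ref{lift}, we reach a contradiction if $\omega$ has exponent $1/2$ at $(\|\ov u\|,\|\ov v\|)$.

In case (ii), this follows from Lemma \ref{elem}(i). In case (i), a critical point of $\omega$ satisfies $\gamma^2=\lambda^2q^2(st)^{q-2}$. The determinant of its Hessian is $\lambda^2q^2(st)^{q-2}[(q-1)^2-1]\ne0$, so the critical point is nondegenerate and $\omega$ has exponent $1/2$ there.
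\end{proof}

\section{Linear convergence}\label{sec5}

We now translate the exponent into a rate. Let $f$ be proper and lsc, and suppose that a sequence $\{x^l\}$ satisfies, for some $a,a'>0$,
\begin{equation}\label{descent}
 f(x^{l+1})+a\|x^{l+1}-x^l\|^2\le f(x^l),\qquad
 {\rm dist}(0,\partial f(x^{l+1}))\le a'\|x^{l+1}-x^l\|.
\end{equation}
Suppose also that a subsequence converges $f$-attentively to a point $\ov x$ at which $f$ has exponent $1/2$. By \cite[Theorem 2.9]{ABS13}, the whole sequence converges to $\ov x$. With $\delta_l=f(x^l)-f(\ov x)$, we have for large $l$
\[
 \delta_{l+1}\lesssim\|x^{l+1}-x^l\|^2\lesssim\delta_l-\delta_{l+1}.
\]
Hence $\delta_l$ and $\|x^{l+1}-x^l\|$ decay geometrically, and the convergence is R-linear.

\begin{corollary}
Let $\vartheta$ be one of the regularizers in Remark \ref{list}. For every $\A$ and almost every $b$, every bounded sequence generated by the proximal gradient method for \eqref{spec}, with a fixed step size smaller than $1/(\nu\|\A\|^2)$, converges R-linearly to a critical point. For the Schatten-$q$ and logarithmic penalties this holds from every starting point.
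\end{corollary}
\begin{proof}
Such sequences satisfy \eqref{descent} and have an attentively convergent subsequence \cite[Section 5.1]{ABS13}. Theorem \ref{thmSpec} supplies the exponent. The last two penalties are coercive, so for them \eqref{descent} implies boundedness.
\end{proof}

By Theorem \ref{thmPsi}, the same argument applies, for almost every $b$, to any sequence for $\Psi$ that satisfies \eqref{descent} and has an attentive cluster point with $k=s$. It does not cover the extrapolated method used in \cite{BTP19}, which need not satisfy \eqref{descent}.

\section{Conclusions}\label{sec6}

For definable composite problems and almost all data, the KL exponent, in the range $[1/2,1)$, is determined by two uncoupled functions. This replaces assumptions on the sampling operator by a computation with the regularizer and a linear function. We carried out that computation for the $\ell_{2,0}$-norm regularized factorization, for a broad class of spectral penalties, and for column penalties without the balanced term.

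Three questions remain. At unsaturated critical points of $\Theta_\rho$ with definable $\theta$, Theorem \ref{main} removes the sampling operator, but we have not computed the exponent of the resulting function. The argument gives no lower bound on the size of the KL neighborhood or on the linear rate. Finally, it does not apply when $b$ is confined to a lower-dimensional set, as noiseless observations of a low-rank matrix often are.

\end{document}
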